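\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{corollary}{\indent Corollary}
\newtheorem{prop}{\indent Proposition}
\newtheorem{assumption}{\indent Assumption}
\theoremstyle{definition}
\newtheorem{definition}{\indent Definition}
\newtheorem{remark}{\indent Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A Partition Formula for the Asymptotic Bandwidth of Deterministic Self-Healing Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents minimize a sum of convex functions on $\mathbb R^n$ over finite-rate channels and must recover from any corruption of their memories: from every state, the error has to be at most $2^{-k}$ after time $t_k$. We determine the least bandwidth with which a deterministic algorithm can do this, asymptotically as the load $\Lambda=\sum_k1/t_k$ becomes large relative to $\sup_k k/t_k$. On every fixed, known, strongly connected network of synchronous noiseless point-to-point or broadcast channels, it is $(1+o(1))\,n\Lambda/\chi$. Here $\chi$ is the minimum, over partitions of the agents, of the crossing capacity per part. The costs may be nonsmooth. We assume metric subregularity and a bounded primal-dual solution, with known constants, and these constants do not enter the leading term. In particular, recovery at the linear rate $\gamma^{-t}$ down to accuracy $\varepsilon\to0$ costs $(1+o(1))(n/\chi)\log_2\gamma\,\ln\ln(1/\varepsilon)$. The optimal algorithm uses a network code that checks coarse dual digits and fine primal digits with the same symbols.
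\end{abstract}

\section{Introduction}
Quantized algorithms for network optimization can converge linearly with finitely many bits per message~\cite{magnusson,michelusi}. Chen \textit{et al.}~\cite{chen} proposed a continuous-time primal-dual algorithm of this kind under metric subregularity in place of strong convexity. They also asked how much bandwidth a prescribed rate $\gamma^{-t}$ requires. Their answer is an upper bound $C_0\ln\gamma+C_1$, with constants that depend on the smoothness, the subregularity modulus and the Laplacian. Lower bounds on the total number of bits are given in~\cite{tsitsiklis,alistarh}.

The guarantees of these algorithms assume that each encoder and its decoders hold the same reference point and the same scale. A memory fault or a burst of channel errors breaks this agreement; see~\cite{kameneva} for the corresponding issue in quantized control. Algorithms that recover from every state are called self-stabilizing~\cite{dijkstra} or self-healing. Self-healing optimization algorithms with linear convergence are known~\cite{ridgley1,ridgley2}, but they exchange real numbers. The bandwidth question of~\cite{chen} therefore has to be asked again when nothing stored by the agents can be trusted.

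We answer it for deterministic algorithms, with the exact leading term on every network. Suppose that $k$ bits of accuracy are due $t_k$ seconds after the last fault, and put $\Lambda=\sum_k1/t_k$ and $\sigma=\sup_kk/t_k$. The following results hold for convex costs with known subregularity and boundedness constants, on a known, synchronous, strongly connected network.

\begin{itemize}
\item The least bandwidth is $(1+o(1))n\Lambda/\chi$ as $\Lambda/\sigma\to\infty$, where $\chi$ is the partition invariant~\eqref{chi}. The conditioning of the costs and the directions of the links affect only lower-order terms. For unit two-way links, $\chi$ is the edge connectivity. For the local broadcasts of~\cite{chen}, $\chi=1$ on every connected graph.

\item The bound is attained by a self-healing primal-dual (SHPD) algorithm. Its key element is a test that checks the consensus of the primal digits at one scale and the balance of the dual digits at a much coarser scale, using the same channel symbols for both.

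\item The presence of many scales is essential. With a single deadline, a two-way ring of $N\ge3$ agents needs asymptotically at least $(3N-2)/(2N)$ times the bandwidth $n\Lambda/\chi$.
\end{itemize}

The sum $\sum_k1/t_k$ is familiar for a single transmitter. It governs priority encoding~\cite{albanese}, harmonic broadcasting~\cite{engebretsen} and symmetric multilevel diversity coding~\cite{jiang}, where coding each level separately is optimal. Our converse combines the entropy argument of these works with the cut-and-paste argument of communication complexity~\cite{kushilevitz}. The closest network problems are equality testing on graphs~\cite{alon} and computing a sum at every node~\cite{zhou}, both at a single accuracy. Our algorithm borrows local checking with global reset~\cite{awerbuch}, periodic scheduling~\cite{barnoy}, algebraic network coding~\cite{koetter} and hypergraph orientation~\cite{frank}. The contribution is the coding across scales and the exact network formula that it yields.

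Section~\ref{problem} sets up the model. Section~\ref{result} gives the algorithm and the matching bounds. Section~\ref{example} treats a ring, and Section~\ref{conclusion} concludes.

\textit{Notations:} Norms on $\mathbb R^n$ are Euclidean, $d(z,C)$ is the distance from $z$ to $C$, and $\prox_g(s)$ is the minimizer of $g(\cdot)+\frac12\|\cdot-s\|^2$. Entropy in bits is $H(\cdot)$, and $\mathbb F_p$ is the field with $p$ elements. A superscript $(v)$ marks the copy of a variable held by agent $v$.

\section{Problem Formulation}\label{problem}
The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, have to solve
\begin{equation}
\min_{x\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x),\label{primal}
\end{equation}
where only agent $i$ knows $f_i$.

\begin{assumption}
Each $f_i:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex, and agent $i$ can evaluate $\prox_{f_i}$.
\end{assumption}

Let $Z$ be the space of primal-dual points $z=(x,y_1,\dots,y_N)$ with $\sum_iy_i=0$, normed by $\|z\|^2=N\|x\|^2+\sum_i\|y_i\|^2$. Define the residual $F=(F_1,\dots,F_N)$ by
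\begin{equation*}
F_i(z)=x-\prox_{f_i}(x+y_i),
\end{equation*}
and let $Z^*\subset Z$ be its zero set. Then $z\in Z^*$ exactly when $y_i\in\partial f_i(x)$ for all $i$, and in that case $x$ solves~\eqref{primal}. Fix known constants $M>0$ and $\kappa\ge2$.

\begin{assumption}
$Z^*$ contains a point of norm at most $M$, and $d(z,Z^*)\le\kappa\|F(z)\|$ for all $z\in Z$ with $\|z\|\le6N\sqrt n\,M$.
\end{assumption}

\begin{remark}
If $Z^*\ne\emptyset$ and an error bound holds on an open set containing $Z^*$, then by compactness Assumption 2 holds for some $M,\kappa$. This covers piecewise linear-quadratic costs with polyhedral constraints~\cite{robinson}. It also covers the problems of~\cite{chen}. To see this, let $\boldsymbol L$ be the augmented Laplacian. At the point $(1_N\otimes x,-\boldsymbol L^\dagger y)$, the KKT map of~\cite{chen} equals $((\nabla f_i(x)-y_i)_i,0)$. Its norm is at most $(1+m)\|F(z)\|$ for $m$-smooth costs. The linear map $(\boldsymbol x,\boldsymbol\lambda)\mapsto(\frac1N\sum_ix_i,-\boldsymbol L\boldsymbol\lambda)$ sends this point back to $z$ and sends KKT points into $Z^*$, so the error bound transfers.
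\end{remark}

The network is a finite set $\mathcal E$ of noiseless channels. Channel $e$ has one sender and one or more other agents as receivers, and $\mathcal V_e$ consists of the sender and the receivers. It carries $\mathcal Bb_e$ bits per second. The weights $b_e>0$ are fixed, and $\mathcal B$ is the \emph{bandwidth}.

\begin{assumption}
The network is known to the designer, and every agent can reach every other through a sequence of channels.
\end{assumption}

For a partition $\mathcal P$ of $\mathcal V$, let $\mathcal E(\mathcal P)$ be the set of channels for which $\mathcal V_e$ meets at least two parts. Define
\begin{equation}
\chi=\min_{|\mathcal P|\ge2}\ \frac1{|\mathcal P|}\sum_{e\in\mathcal E(\mathcal P)}b_e>0.\label{chi}
\end{equation}

\begin{remark}
Suppose that each agent has one unit-weight broadcast channel to its neighbors. Every part then contains the sender of a crossing channel, so $\chi\ge1$, and the partition into singletons gives $\chi=1$.

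Suppose instead that all channels are point-to-point. A crossing channel then crosses exactly two of the cuts $(S,\mathcal V\setminus S)$, $S\in\mathcal P$. Hence $\chi$ is half the minimum weight of a cut, with both directions counted.
\end{remark}

A deterministic \emph{algorithm} has a sampling period $T$, an alphabet of at most $2^{\mathcal Bb_eT}$ symbols for each channel $e$, and an arbitrary state set for each agent. In every period, agent $i$ sends one symbol on each of its channels and displays an estimate $x_i(t)$. These are determined by $f_i$ and by its state at the start of the period. At the end of the period it updates its state, using also the symbols received. Local computation and memory are unrestricted.

\begin{definition}
Let $0<t_1\le t_2\le\dots\le\infty$, with $t_1<\infty$. An algorithm \emph{meets the deadlines} $(t_k)$ if, for all costs satisfying Assumptions 1--2 and all initial states, there is a solution $x^*$ of~\eqref{primal} such that
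\begin{equation*}
\max_i\|x_i(t)-x^*\|\le2^{-k}\quad\text{for all }k\ge1,\ t\ge t_k.
\end{equation*}
The infimum of the bandwidths at which some algorithm meets the deadlines is denoted by $\mathcal B^*$.
\end{definition}

Time zero stands for the last fault or the last change of the costs. The \emph{load} and the \emph{peak speed} of the deadlines are
\begin{equation*}
\Lambda=\sum_{k\ge1}\frac1{t_k},\qquad\sigma=\sup_{k\ge1}\frac k{t_k}.
\end{equation*}
They satisfy $1/t_1\le\sigma\le\Lambda$. The ratio $\Lambda/\sigma$ is large when the load is spread over many time scales.

\section{Main Result}\label{result}
Subsection~\ref{alg} constructs the SHPD algorithm, and Subsection~\ref{conv} proves that it meets the deadlines. In both we take $\mathcal B=1$, with $\Lambda$ and all $t_k$ finite. Subsection~\ref{band} proves the converse and determines $\mathcal B^*$.

\subsection{The SHPD Algorithm}\label{alg}
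The agents store a digit expansion of a primal-dual solution. They compute each digit once after a reset, and they test the stored digits forever. The conditioning affects the cost of computing, while the leading term of the bandwidth comes from testing.

\textbf{1. Stored Digits}

For an integer $h\ge1$, put
\begin{equation*}
L=2^h,\quad R=\lceil\kappa N^{3/2}\sqrt n\,\rceil,\quad l_j=(M/R)L^{-j}.
\end{equation*}
A \emph{record} is a tuple $(\xi,\eta_2,\dots,\eta_N)$ of vectors in $\{-3RL,\dots,3RL\}^n$. Setting $\eta_1=-\sum_{i\ge2}\eta_i$ makes it an element of $Z$. Since $N+(N-1)+(N-1)^2=N^2$, every $z\in Z$ satisfies
\begin{equation}
\|z\|\le N\sqrt n\,\max\{\|x\|_\infty,\|y_2\|_\infty,\dots,\|y_N\|_\infty\}.\label{norm}
\end{equation}

Each agent keeps a \emph{table} with one record for each level $j\ge1$, finitely many of them nonzero. From its own table, agent $i$ forms
\begin{equation*}
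x^j=\sum_{s\le j}l_s\xi^s,\quad y_i^j=\sum_{s\le j}l_s\eta_i^s,\quad x_i(t)=\sum_{s\ge1}l_s\xi^s.
\end{equation*}
It \emph{accepts} level $j$ if $\|x^j-\prox_{f_i}(x^j+y_i^j)\|\le N\sqrt n\,l_j$.

The entries $\xi^{(i)}$ and $\eta_i^{(i)}$ of a level are called \emph{essential}. A level is \emph{consistent} if
\begin{equation}
\xi^{(1)}=\dots=\xi^{(N)}\quad\text{and}\quad\sum_{i=1}^N\eta_i^{(i)}=0.\label{consistent}
\end{equation}
The tables are \emph{correct up to $j$} if every level $s\le j$ is consistent and accepted by all agents. This depends only on essential entries. In that case the essential entries define a point $z^j\in Z$, and $\|z^j\|\le6N\sqrt nM$ by~\eqref{norm}. Assumption 2 gives
\begin{equation}
d(z^j,Z^*)\le Rl_j.\label{near}
\end{equation}
This also holds for $z^0=0$.

\textbf{2. Repair Step}

\begin{lemma}\label{repair}
Under Assumptions 1--3, there is a protocol $\mathrm{Repair}(j)$ with a finite timetable and finite alphabets, both independent of $j$, in which an agent changes only its record of level $j$. Suppose that the tables are correct up to $j-1$ and that all agents use the index $j$. Then afterwards the tables are correct up to $j$, and all copies of record $j$ are equal. If the tables were already correct up to $j$, no essential entry changes.
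\end{lemma}

\textbf{3. Test Step}

In a test, each agent enters a record and makes some comparisons. The test \emph{passes} if no comparison fails. In a \emph{full test}, every sender transmits its record and every receiver compares it with its own. It passes exactly when all the records are equal. The following \emph{joint test} is faster.

\begin{lemma}\label{joint}
Let Assumption 3 hold and let $\delta>0$. There is a period $T$, with all $b_eT\ge2$, such that for all large $h$ there is a test with the following properties. It uses $\lfloor b_eT\rfloor-1$ bits per period on channel $e$ and lasts $\tau_J\le(1+\delta)nh/\chi$ seconds.

i) If all agents enter the same record, it passes.

ii) If it passes, then $\sum_i\eta_i^{(i)}=0$.

iii) If it passes and all agents entered the same $\eta_2,\dots,\eta_N$, then they entered the same $\xi$.
\end{lemma}

Both lemmas are proved in the Appendix. Property ii) is unconditional, but iii) needs a hypothesis that is expensive to check. We therefore take $\xi$ from a fine level and the $\eta_i$ from a much coarser one. The hypothesis then has to be checked only by the late deadline of the fine level, and rare full tests of the coarse level suffice.

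\textbf{4. Schedule}

Time is divided into frames of length $\Delta$, and agent $i$ keeps an integer counter $a_i\ge0$. Given $\zeta>0$, the parameters are chosen in the following order.

i) Take $\delta\in(0,\frac12)$ with $(1+\delta)^2\le(1+\zeta)(1-2\delta)(1-\delta)^2$.

ii) Take $T$ and $h$ from Lemma~\ref{joint}, with $L\ge12\sqrt nM$. Let $\tau_F$ be the duration of a full test, and take an integer $\mu\ge1$ with $2^{-\mu}\tau_F\le\delta\tau_J$.

iii) Put $Q=\lceil2/\delta\rceil$. An integer is \emph{admissible} if it equals $q2^\nu$ with $\nu\ge0$ and $q$ odd, $3\le q\le2Q$. For each real $y\ge Q$ there is an admissible integer in $[(1-\delta)y,y]$: choose $\nu$ with $y2^{-\nu}\in[Q,2Q)$ and round $y2^{-\nu}$ down to an odd number. The \emph{signature} of an integer $a\ge1$ consists of its residues modulo all these $q$ and the parity of its $2$-adic valuation.

iv) Let $\tau_0$ be the time needed for one repair, one comparison of signatures, one flooding of an alarm bit, $Q$ joint tests and $(\mu+3)Q$ full tests. Take a multiple $\Delta$ of $T$ with $\Delta\ge\tau_0/\delta$.

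None of these choices depends on the deadlines.

v) Put $d_1=d_2=t_1$ and $d_j=t_{h(j-2)}$ for $j\ge3$. Then
\begin{equation}
d_j\ge\frac j{3\sigma},\qquad\sum_j\frac1{d_j}\le2\sigma+\frac\Lambda h.\label{dj}
\end{equation}
Let the \emph{period} $P_j$ of level $j$ be the largest admissible integer not exceeding $(1-\delta)d_j/\Delta$. It is nondecreasing in $j$. If $\sigma$ is below a threshold that does not depend on the deadlines, \eqref{dj} gives, for all $j$,
\begin{equation}
P_j\ge(1-\delta)^2d_j/\Delta\ge j,\quad(P_j+2j+N)\Delta\le d_j.\label{Pj}
\end{equation}

We now pack the levels into \emph{main tracks} $(q,1),(q,2),\dots$. A track is \emph{full} when the residue classes assigned in it cover $\mathbb Z$. For each $q$, go through the levels whose period has odd part $q$, in increasing order. Put level $j$ in the first track $(q,m)$ that is not full, and give it a class modulo $P_j$ disjoint from the classes already there. This is possible because the earlier periods divide $P_j$.

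In a full track the numbers $1/P_j$ sum to one. With $\Sigma=\sum_j1/P_j$, there are thus at most $\Sigma+Q$ main tracks. Repeating the construction with the periods $2^\mu P_j$ gives at most $2^{-\mu}\Sigma+Q$ \emph{audit tracks}.

If level $j'$ lies in main track $(q,m)$ and level $j$ lies in main track $(q,m+\mu+2)$, then
\begin{equation}
j'<j\quad\text{and}\quad2^\mu P_{j'}\le P_j.\label{sep}
\end{equation}
Indeed, the $\mu+1$ tracks between them are full, and their periods lie in $[P_{j'},P_j]$. By~\eqref{Pj}, at most $P$ levels have period $P$, so their reciprocal periods sum to at most one. Hence this interval contains at least $\mu+1$ different periods with odd part $q$.

For agent $i$, a track \emph{calls} one of its levels $j$ if $j\le a_i$ and $a_i$ lies in the class of $j$. A track calls at most one level. If a track does not exist or calls no level, the zero record is used.

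\begin{table}[t]
\centering\footnotesize
\renewcommand\arraystretch{1.25}
\begin{tabular}{p{0.95\linewidth}}
\hline
\textbf{Algorithm 1} One frame of the SHPD algorithm at agent $i$\\\hline
\textbf{State:} any table and any counter $a_i\ge0$. Working variables are cleared when a frame starts.\\
1: Set $a_i\leftarrow a_i+1$ and run $\mathrm{Repair}(a_i)$.\\
2: Check that all levels $j\le a_i$ are accepted.\\
3: Send the signature of $a_i$ and compare it with those received.\\
4: For each main track $(q,m)$, run a joint test. Take $\eta_2,\dots,\eta_N$ from the level called by $(q,m)$, and $\xi$ from the level called by $(q,m+\mu+2)$.\\
5: For each main track with $m\le\mu+2$ and each audit track, run a full test on the level that it calls.\\
6: If a check or comparison failed, flood an \emph{alarm}. If any agent raised an alarm, set $a_i\leftarrow0$ and keep the table.\\\hline
\end{tabular}
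\end{table}

Algorithm 1 describes one frame. The frame boundaries are restored with the remaining bit of each symbol. Each agent counts sampling periods modulo $\Delta/T$ and sets this bit exactly in the last period of its frame. Fix a spanning tree directed away from agent 1. An agent that receives a set bit from its parent starts a new frame. A child is in step at most $\Delta$ seconds after its parent, so a frame common to all agents starts by time $N\Delta$. We call it frame 1.

\subsection{Convergence Analysis}\label{conv}
\begin{theorem}\label{upper}
Under Assumptions 1--3, for every $\zeta>0$ there is $\sigma_0>0$, depending only on $\zeta,n,M,\kappa$ and the network, with the following property. If all $t_k$ are finite, $\sigma\le\sigma_0$ and $(1+\zeta)n\Lambda\le\chi$, then the SHPD algorithm meets the deadlines with bandwidth $1$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The work fits in a frame.} By the track counts, a frame needs at most $\tau_0+(1+\delta)\tau_J\Sigma$ seconds. By~\eqref{dj}, \eqref{Pj} and Lemma~\ref{joint}, this is at most
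\begin{equation*}
\delta\Delta+\frac{(1+\delta)^2}{(1-\delta)^2}\Big(\frac{n\Lambda}\chi+\frac{2nh\sigma}\chi\Big)\Delta.
\end{equation*}
The term with $\Lambda$ is at most $(1-2\delta)\Delta$. Choose $\sigma_0$ so that~\eqref{Pj} holds and the term with $\sigma$ is at most $\delta\Delta$.

\textbf{Step 2: Behavior after an alarm.} An alarm sets all counters to zero. By induction and Lemma~\ref{repair}, the following holds after line 1 of the $s$th subsequent frame. All counters equal $s$, the tables are correct up to $s$, and all copies of records $1,\dots,s$ are equal. Only these levels can be called, so no further alarm occurs. If the tables were correct up to $j$ at the alarm, Lemma~\ref{repair} also shows that the essential entries of these levels never change.

\textbf{Step 3: Silence implies correctness.} Fix $j$ and suppose that frames $1,\dots,j+P_j$ contain no alarm. In frame $s$ every counter is then at least $s$ after its increment. Hence records $1,\dots,j$ are frozen from the end of frame $j$ until the first alarm, if there is one. Call frames $j+1,\dots,j+P_j$ the \emph{window}.

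We claim that, in the window, the counters agree modulo every admissible $P=q2^\nu\le P_j$. Their differences are constant, and their signatures are equal by connectivity. So they agree modulo $q$. Suppose that $a_i-a_{i'}$ has $2$-adic valuation $\nu'<\nu$. Since $2^{\nu'+2}\le P$, the window contains a frame with $a_i\equiv2^{\nu'+1}\pmod{2^{\nu'+2}}$. There the valuations of $a_i$ and $a_{i'}$ are $\nu'+1$ and $\nu'$, so the signatures differ. This proves the claim.

Take a level $s\le j$, in main track $(q,m)$. Since $P_s\le P_j$, the claim gives a frame of the window in which this track calls $s$ for every agent. Its joint test passes. By Lemma~\ref{joint} ii), level $s$ satisfies the second condition in~\eqref{consistent}, whatever primal digits were entered.

If $m\le\mu+2$, the full test in the same frame gives the first condition. Otherwise consider the joint test of track $(q,m-\mu-2)$ in that frame. Every agent takes $\xi$ from level $s$. This track is full, so $a_1$ lies in the class of one of its levels $s'$. By~\eqref{sep}, $s'<s$ and $2^\mu P_{s'}\le P_j$. The claim shows that every agent takes its dual digits from level $s'$. It also shows that, in some frame of the window, an audit track calls $s'$ for every agent. That full test passes and record $s'$ is frozen, so its copies are equal throughout the window. Lemma~\ref{joint} iii) now gives the first condition in~\eqref{consistent}.

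Line 2 guarantees acceptance. Thus the tables are correct up to $j$.

\textbf{Step 4: The deadlines are met.} If an alarm occurs by frame $j+P_j$, Step 2 makes the tables correct up to $j$ within $j$ more frames. Otherwise they are correct up to $j$ by Step 3, and a later alarm preserves the essential entries by Step 2. In both cases the tables are correct up to $j$, with constant essential entries, from the end of frame $P_j+2j$ onward. By~\eqref{Pj}, this frame ends by time $d_j$.

Let $\xi^j$ be the final common primal digit of level $j$, and put $x^*=\sum_jl_j\xi^j$. The solution set is closed, so~\eqref{near} shows that $x^*$ solves~\eqref{primal}. For $t\ge d_j$,
\begin{equation*}
\|x_i(t)-x^*\|\le6\sqrt nRL\sum_{s>j}l_s\le12\sqrt nML^{-j}\le L^{1-j}.
\end{equation*}
Given $k$, take $j=\lceil k/h\rceil+1$. Then $L^{1-j}\le2^{-k}$ and $d_j\le t_k$.
\end{proof}

\subsection{Bandwidth Analysis}\label{band}
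The converse uses only the averaging problems
\begin{equation}
f_i(x)=\tfrac12\|x-\theta_i\|^2,\quad\theta_i\in[0,\alpha]^n,\quad\alpha=\frac M{\sqrt{Nn}}.\label{quad}
\end{equation}
Their solution is the mean $\bar\theta$. The set $Z^*$ is a single point $z^*$, with $\|z^*\|^2=\sum_i\|\theta_i\|^2$ and $\|F(z)\|=\frac12\|z-z^*\|$. So Assumptions 1--2 hold. Fix an integer $k_0\ge0$ with $2N2^{-k_0}\le\alpha$.

Consider an algorithm that meets the deadlines. Fix one initial state, and call the resulting execution on~\eqref{quad} the \emph{run} $\theta$.

\begin{lemma}\label{splice}
Let $\emptyset\ne S\subsetneq\mathcal V$ and $t_k<\infty$. Suppose that the runs $\theta$ and $\theta'$ carry the same symbols on all channels crossing $(S,\mathcal V\setminus S)$ in the periods $s+1,\dots,s+\lfloor t_k/T\rfloor$. Then
\begin{equation*}
\Big\|\sum_{i\in S}(\theta_i-\theta_i')\Big\|\le2N2^{-k}.
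\end{equation*}
\end{lemma}

\begin{proof}
Start a third execution. The agents in $S$ take their costs and their states at time $sT$ from run $\theta'$, and the others take theirs from run $\theta$. By induction over the periods, each side receives the symbols of its original run for $\lfloor t_k/T\rfloor$ periods. At time $t_k$, an agent outside $S$ therefore displays its estimate from time $sT+t_k$ of run $\theta$. This estimate is within $2^{-k}$ of $\bar\theta$. It is also within $2^{-k}$ of the solution of the third problem, which is $\bar\theta+\frac1N\sum_{i\in S}(\theta_i'-\theta_i)$.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions 1--3, for every $\zeta\in(0,1)$ there is a constant $K$, depending only on $\zeta,n,M,\kappa$ and the network, such that for all deadlines
\begin{equation*}
(1-\zeta)\frac{n\Lambda}\chi-\frac K{t_1}\ \le\ \mathcal B^*\ \le\ (1+\zeta)\frac{n\Lambda}\chi+K\sigma.
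\end{equation*}
In particular, for deadlines of finite load,
\begin{equation}
\mathcal B^*=(1+o(1))\,\frac n\chi\sum_{k\ge1}\frac1{t_k}\qquad\text{as }\Lambda/\sigma\to\infty.\label{law}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $\Lambda<\infty$. Replacing $t_k$ by $\min\{t_k,2^k/\sigma\}$ makes all deadlines finite, keeps $\sigma$, and adds at most $\sigma$ to the load. Put
\begin{equation*}
\mathcal B=\max\{(1+\zeta)n(\Lambda+\sigma)/\chi,\ \sigma/\sigma_0\}.
\end{equation*}
Theorem~\ref{upper} applies to the new deadlines multiplied by $\mathcal B$. Running that algorithm $\mathcal B$ times as fast meets the original deadlines with bandwidth $\mathcal B$.

\emph{Lower bound.} Let an algorithm meet the deadlines with bandwidth $\mathcal B$. Let $\mathcal P$ attain the minimum in~\eqref{chi}, and put $g=\lceil1/\zeta\rceil\ge2$. Take any $J\ge1$ with $t_{gJ+k_0}<\infty$; if there is none, \eqref{lower} below is trivial.

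Give all agents in a part the same random vector $\theta_i$. Each of the $n|\mathcal P|$ coordinates has the form
\begin{equation*}
\alpha\sum_{j=1}^J2c_j2^{-gj},\qquad c_j\in\{0,\dots,2^{g-1}-1\},
\end{equation*}
with all digits independent and uniform. Let $U_j$ collect the digits of index $j$, so that $H(U_j)=w:=n|\mathcal P|(g-1)$. Two coordinates that first differ at index $j$ are more than $\alpha2^{-gj}$ apart.

Let $Y_s$ collect the symbols on $\mathcal E(\mathcal P)$ in period $s$, and put $\ell_j=\lfloor t_{gj+k_0}/T\rfloor$. Apply Lemma~\ref{splice} to each part. It shows that, for every $s$, the block $Y_{s+1},\dots,Y_{s+\ell_j}$ determines $U_1,\dots,U_j$. In particular $\ell_j\ge1$.

Along a subsequence of $m$ on which all the limits exist, define
\begin{equation*}
A_j(\ell)=\lim_m\frac1m\sum_{s=0}^{m-1}H(Y_{s+1},\dots,Y_{s+\ell}\mid U_1,\dots,U_j).
\end{equation*}
Submodularity of entropy, applied to two blocks of length $\ell$ shifted by one period, gives $A_j(\ell+1)+A_j(\ell-1)\le2A_j(\ell)$. Since $A_j(0)=0$, the ratio $A_j(\ell)/\ell$ is nonincreasing. Since a block of length $\ell_j$ determines $U_j$, we also have $A_{j-1}(\ell_j)=w+A_j(\ell_j)$. Using these two facts alternately,
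\begin{align*}
\mathcal BT\chi|\mathcal P|&\ge A_0(1)\ge\frac{A_0(\ell_1)}{\ell_1}\ge\frac w{\ell_1}+\frac{A_1(\ell_2)}{\ell_2}\\
&\ge\dots\ge w\sum_{j=1}^J\frac1{\ell_j}.
\end{align*}
Take the supremum over $J$. As $t_k$ is nondecreasing,
\begin{equation}
\mathcal B\chi\ge\sum_{j\ge1}\frac{n(g-1)}{t_{gj+k_0}}\ge n\Big(1-\frac1g\Big)\sum_{k\ge g+k_0}\frac1{t_k}.\label{lower}
\end{equation}
The omitted terms of $\Lambda$ sum to at most $(g+k_0)/t_1$, which proves the lower bound. Finally, \eqref{law} follows because $1/t_1\le\sigma$ and $\zeta$ is arbitrary.
\end{proof}

\begin{remark}
The lower bound uses no artificial states. The initial state of the third execution in Lemma~\ref{splice} can be produced by channel errors alone, by feeding each side the symbols of its own run until time $sT$. The bound thus also applies to agents with perfect clocks and memories that must meet the deadlines after an arbitrarily long burst of errors.
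\end{remark}

\begin{corollary}\label{cor}
Let Assumptions 1--3 hold.

i) Fix $C,t_0>0$ and $\gamma>1$. The least bandwidth with which a deterministic algorithm guarantees, from every state, an error of at most $\max\{C\gamma^{-t},\varepsilon\}$ for all $t\ge t_0$ is
\begin{equation*}
(1+o(1))\,\frac{n\log_2\gamma}\chi\,\ln\ln\frac1\varepsilon\qquad\text{as }\varepsilon\to0.
\end{equation*}

ii) For exact convergence with $t_k=\max\{\tau,k\ln^2k\}$, we have $\mathcal B^*=(1+o(1))\,n/(\chi\ln\tau)$ as $\tau\to\infty$.
\end{corollary}

\begin{proof}
i) The requirement is implied by one deadline sequence and implies another, both of the following form: $t_0\le t_k=k/\log_2\gamma+O(1)$ for $k\le\log_2(1/\varepsilon)+O(1)$, and $t_k=\infty$ afterwards. Both have $\sigma=O(1)$ and $\Lambda=\log_2\gamma\,\ln\ln(1/\varepsilon)+O(1)$.

ii) Here $\Lambda=(1+o(1))/\ln\tau$ and $\sigma=O(1/\ln^2\tau)$.
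\end{proof}

Part i) is the self-healing counterpart of the relation in~\cite{chen}. The leading term is still linear in $\log\gamma$, but its coefficient is exact, is free of $\kappa$, and diverges as $\varepsilon\to0$. The next result shows that the condition $\Lambda/\sigma\to\infty$ cannot be removed from~\eqref{law}.

\begin{theorem}\label{single}
Let Assumptions 1--3 hold, with all channels point-to-point. Let $t_k=\tau$ for $k\le k^*$ and $t_k=\infty$ for $k>k^*$, so that $\Lambda=\sigma=k^*/\tau$. Then
\begin{equation*}
\mathcal B^*\sum_{e\in\mathcal E}b_e\ \ge\ \Big(\frac{3N}2-1\Big)\frac{n(k^*-k_0-1)}\tau.
\end{equation*}
\end{theorem}

\begin{proof}
Let the $\theta_i$ be independent and uniform on $[0,\alpha]^n\cap4N2^{-k^*}\mathbb Z^n$. Their common entropy is $w\ge n(k^*-k_0-1)$. Put $X=\sum_i\theta_i$, so that $H(X)\ge w$. Let $Y$ collect all symbols of the first $\lfloor\tau/T\rfloor$ periods, and let $Y^i$ collect those sent or received by agent $i$.

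By Lemma~\ref{splice}, applied to $\{i\}$ and to its complement, $Y^i$ determines $\theta_i$ and $X$. Every symbol occurs in exactly two of the $Y^i$. Shearer's inequality therefore gives
\begin{align*}
2\mathcal B\tau\sum_eb_e&\ge\sum_iH(Y^i)=NH(X)+\sum_iH(Y^i\mid X)\\
&\ge NH(X)+2H(Y\mid X)\\
&=(N-2)H(X)+2Nw\ge(3N-2)w.\qedhere
\end{align*}
\end{proof}

\section{Example}\label{example}
The example in~\cite{chen} has $12$ agents on a ring, $n=1$, and piecewise quadratic costs. By Remark 1, it belongs to our class for suitable $M$ and $\kappa$. Table~\ref{tab} gives the limit of $\mathcal B^*/\Lambda$ in~\eqref{law} for this class, under several ways of connecting the agents.

\begin{table}[h]
\centering\footnotesize
\caption{Twelve agents, $n=1$}\label{tab}
\renewcommand\arraystretch{1.2}
\begin{tabular}{lcc}
\hline
Channels&$\chi$&$\lim\mathcal B^*/\Lambda$\\\hline
Local broadcasts on any connected graph&$1$&$1$\\
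One-way links on the ring&$1$&$1$\\
Two-way links on the ring&$2$&$1/2$\\
Two-way links on the complete graph&$11$&$1/11$\\
One bus of total weight $1$, any positive shares&$1/12$&$12$\\\hline
\end{tabular}
\end{table}

On the ring the joint test is explicit. Let $u_1$ be a fine primal digit, and let $u_i$, $i\ge2$, be coarse dual digits. Agent $i$ and its successor compare their copies of $u_1+\dots+u_i$. With two-way links, half of the bits travel in each direction.

Suppose that all comparisons succeed, and let $\phi_i$ be the common value on edge $i$. Then $\phi_1=u_1^{(1)}$ and $\phi_i-\phi_{i-1}=u_i^{(i)}$. The last edge returns to agent 1, so
\begin{equation*}
\sum_{i\ge2}u_i^{(i)}=\phi_{12}-\phi_1=\sum_{i\ge2}u_i^{(1)}.
\end{equation*}
Thus the dual digits balance even if the copies of $u_1$ are corrupted. Once an audit confirms that the copies of the dual digits are equal, the same comparisons show that the copies of $u_1$ are equal.

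With a single deadline and $k^*\to\infty$, Theorem~\ref{single} gives $\mathcal B^*/\Lambda\ge17/24-o(1)$ on the two-way ring. With many scales the ratio falls to $12/24$.

\section{Conclusion}\label{conclusion}
For convex problems with known subregularity and boundedness constants, deterministic self-healing on a known, synchronous, strongly connected network needs bandwidth $(1+o(1))n\Lambda/\chi$ when the load is spread over many time scales. To first order, nonsmooth and badly conditioned problems cost as much as averaging, and the network enters only through its partitions. The result is asymptotic: the constant $K$ in our construction is large, and the memory grows with the accuracy. The exact bandwidth for bounded $\Lambda/\sigma$ is not determined here, and the converse does not cover randomized algorithms.

\section{Appendix}
\subsection{Proof of Lemma~\ref{repair}}
For $v\in\mathbb R^{Nn}$ with mean $\bar v$, put $\mathcal Jv=(-\bar v,v_1-\bar v,\dots,v_N-\bar v)$. This is a linear isometry onto $Z$. The map $\Phi(z)=z+\mathcal JF(z)$ is Spingarn's iteration~\cite{spingarn}. In the isometric coordinates $s_i=x+y_i$ it reads
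\begin{equation*}
\Phi(s)=\tfrac12\big(s+(2\Pi-I)(2\prox(s)-s)\big),
\end{equation*}
where $\Pi$ projects onto the consensus subspace and $\prox$ acts agentwise. Both reflections are nonexpansive. Hence $\Phi$ and $I-\Phi$ are firmly nonexpansive, and $\|F\|$ is $1$-Lipschitz.

Let $\bar z_m$ be the iterates of $\Phi$ from a point at distance $d$ from $Z^*$. Their distance to any point of $Z^*$ does not increase. Their step lengths do not increase either, and the squared step lengths sum to at most $d^2$. Therefore
\begin{equation}
\|\bar z_m-\bar z_0\|\le2d,\qquad\|F(\bar z_m)\|\le d/\sqrt{m+1}.\label{fejer}
\end{equation}

In $\mathrm{Repair}(j)$, each agent first floods its essential entries of level $j$ and whether it accepts that level. If the level is consistent and accepted by all, everybody stores $(\xi,\eta_2^{(2)},\dots,\eta_N^{(N)})$. By~\eqref{consistent}, no essential entry changes, including $\eta_1^{(1)}$.

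Otherwise the agents take $m_0=(2RL)^2$ steps $z_{m+1}=z_m+\mathcal J\hat F(z_m)$ from $z_0=z^{j-1}$. Here $\hat F_i$ is $F_i$ rounded to a grid of width $l_j/(2m_0\sqrt{Nn})$, and agent $i$ floods it. To compute it, agent $i$ needs only the components $x$ and $y_i$. All agents know the increment $z_m-z_0$.

Let $\bar z_0=z_0$. Nonexpansiveness gives $\|z_m-\bar z_m\|\le l_j/2$, and~\eqref{near} gives $d\le RLl_j$. By~\eqref{fejer}, $\|F(z_m)\|\le(RL+1)l_j$ for all $m\le m_0$, so one finite alphabet suffices for every $j$. Moreover,
\begin{equation*}
\|F(z_{m_0})\|\le l_j,\qquad\|z_{m_0}-z_0\|\le3RLl_j.
\end{equation*}
Every agent rounds the components $x,y_2,\dots,y_N$ of $(z_{m_0}-z_0)/l_j$ to the nearest integers and stores the resulting record. By~\eqref{norm},
\begin{equation*}
\|F(z^j)\|\le(1+N\sqrt n/2)\,l_j\le N\sqrt n\,l_j,
\end{equation*}
so all agents accept level $j$.

Both branches are padded to the same timetable. If the hypotheses of the lemma fail, the agents follow the same rules and clip all values to their ranges.\hfill$\square$

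\subsection{Proof of Lemma~\ref{joint}}
We use the following theorem of Fujishige~\cite{fujishige}; see also~\cite{frank}.

\begin{prop}\label{fuji}
Let $\pi:2^{\mathcal V}\to\mathbb Z$ satisfy $\pi(\emptyset)=0$, and let $\pi(S)+\pi(S')\le\pi(S\cap S')+\pi(S\cup S')$ whenever $S\cap S'\ne\emptyset$ and $S\cup S'\ne\mathcal V$. Suppose that every partition $\mathcal P$ of $\mathcal V$ satisfies
\begin{equation*}
\sum_{S\in\mathcal P}\pi(S)\le\pi(\mathcal V),\quad\sum_{S\in\mathcal P}\pi(\mathcal V\setminus S)\le(|\mathcal P|-1)\pi(\mathcal V).
\end{equation*}
Then there is $c\in\mathbb Z^{\mathcal V}$ with $\sum_{v\in S}c_v\ge\pi(S)$ for all $S$, with equality for $S=\mathcal V$.
\end{prop}

Split channel $e$ into $\lfloor b_eT\rfloor-1$ \emph{wires}. Each wire $w$ carries one bit per period and has $\mathcal V_w=\mathcal V_e$. Let $W$ be the number of wires. Let $r$ be the largest integer such that every partition with $|\mathcal P|\ge2$ is crossed by at least $r|\mathcal P|$ wires. Then $r/T\to\chi$ as $T\to\infty$. Fix $T$ with all $b_eT\ge2$, $r\ge1$ and $T/r\le(1+\delta/2)/\chi$.

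\textbf{Step 1: Owners.} We give each wire an owner $o(w)\in\mathcal V_w$, which need not be its physical sender. We require that, for each nonempty $S\subsetneq\mathcal V$, at least $r$ wires have $o(w)\in S$ and $\mathcal V_w\not\subseteq S$. This is an orientation result of the kind proved in~\cite{frank}, and we include the argument.

Let $\iota(S)$ count the wires with $\mathcal V_w\subseteq S$. This function is supermodular. Put $\pi(\emptyset)=0$, $\pi(\mathcal V)=W$, and $\pi(S)=\iota(S)+r$ otherwise. If a partition with $|\mathcal P|\ge2$ is crossed by $W'\ge r|\mathcal P|$ wires, then
\begin{align*}
\sum_{S\in\mathcal P}\pi(S)&=W-W'+r|\mathcal P|,\\
\sum_{S\in\mathcal P}\pi(\mathcal V\setminus S)&\le(|\mathcal P|-1)W-W'+r|\mathcal P|.
\end{align*}
So Proposition~\ref{fuji} applies. Since $\sum_{v\in S}c_v\ge\iota(S)$ for all $S$ and $\sum_vc_v=W$, Hall's theorem assigns owners so that agent $v$ owns exactly $c_v$ wires. The number of wires owned in $S$ and not contained in $S$ is then $\sum_{v\in S}c_v-\iota(S)\ge r$.

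Apply the max-flow min-cut theorem with unit arcs $o(w)\to w$ and unbounded arcs from $w$ to the members of $\mathcal V_w$. For all $v\ne v'$ it gives $r$ wire-disjoint paths from $v$ to $v'$. A path is a sequence of distinct wires $w_1,\dots,w_s$ with $o(w_1)=v$, $o(w_{m+1})\in\mathcal V_{w_m}$ and $v'\in\mathcal V_{w_s}$.

\textbf{Step 2: A linear code.} Consider matrices $A\in\mathbb F_p^{W\times W}$, $E_v\in\mathbb F_p^{W\times r}$ and $G_v\in\mathbb F_p^{r\times W}$ with these supports:
\begin{itemize}
\item $A_{ww'}=0$ unless $o(w)\in\mathcal V_{w'}$;
\item row $w$ of $E_v$ is zero unless $o(w)=v$;
\item column $w$ of $G_v$ is zero unless $v\in\mathcal V_w$.
\end{itemize}
As in~\cite{koetter}, treat the free entries as variables and form
\begin{equation*}
\det(I-A)\prod_{v\ne v'}\det\big(G_{v'}\adj(I-A)E_v\big).
\end{equation*}
Routing along the $r$ paths from $v$ to $v'$ gives a $0$--$1$ assignment with $A$ nilpotent and $G_{v'}(I-A)^{-1}E_v=I$. So every factor is a nonzero polynomial over every $\mathbb F_p$. The degree of the product is bounded independently of $p$. For every large prime $p$, some assignment therefore makes it nonzero.

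Fix such an assignment and put $\Gamma=(I-A)^{-1}$. For $v\ge2$, multiply $E_v$ on the right and $G_v$ on the left by invertible matrices so that
\begin{equation}
G_1\Gamma E_v=I,\qquad G_v\Gamma E_1=I.\label{transfer}
\end{equation}
This preserves the supports.

\textbf{Step 3: The comparisons.} Suppose that agent $v$ holds $u_1^{(v)},\dots,u_N^{(v)}\in\mathbb F_p^{r\times n}$. It computes locally
\begin{equation*}
\phi^{(v)}=\Gamma\sum_iE_iu_i^{(v)}\in\mathbb F_p^{W\times n}.
\end{equation*}
On all wires in parallel, the physical sender of $w$ transmits row $w$ of its matrix. Each receiver compares it with its own row $w$. Equal inputs clearly pass.

Suppose that the test passes. Let $\phi_w$ be the row shared by the members of $\mathcal V_w$, and let $v=o(w)$. Row $w$ of the identity $\phi^{(v)}=A\phi^{(v)}+\sum_iE_iu_i^{(v)}$ involves only $u_v^{(v)}$ and wires that contain $v$. Hence $\phi_w=(A\phi)_w+(E_vu_v^{(v)})_w$. Collecting the rows gives
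\begin{equation*}
\phi=\Gamma\sum_iE_iu_i^{(i)}.
\end{equation*}
The support of $G_v$ gives $G_v\phi=G_v\phi^{(v)}$. So for every $v$,
\begin{equation}
\sum_{i\ne v}G_v\Gamma E_i\big(u_i^{(i)}-u_i^{(v)}\big)=0.\label{key}
\end{equation}
For $v=1$, \eqref{transfer} turns this into
\begin{equation}
\sum_{i\ge2}u_i^{(i)}=\sum_{i\ge2}u_i^{(1)}.\label{balance}
\end{equation}
If all agents hold the same $u_2,\dots,u_N$, then for $v\ge2$, \eqref{key} and~\eqref{transfer} give $u_1^{(v)}=u_1^{(1)}$.

\textbf{Step 4: Encoding the records.} Put $\beta=\lceil(6RL+1)^{1/r}\rceil$ and take a prime $p\in(N\beta,2N\beta]$. For large $h$, it is large enough for Step 2. Given a vector in $\{-3RL,\dots,3RL\}^n$, add $3RL$ to each coordinate and write the result with $r$ digits in base $\beta$. This defines an injective map $\enc$ into $\mathbb F_p^{r\times n}$. Each agent uses $u_1=\enc(\xi)$ and $u_i=\enc(\eta_i)$ for $i\ge2$.

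Properties i) and iii) follow from Step 3. For ii), the digit sums on both sides of~\eqref{balance} lie in $[0,p)$, so they are equal as integers. Weighting them by powers of $\beta$ gives
\begin{equation*}
\sum_{i\ge2}\eta_i^{(i)}=\sum_{i\ge2}\eta_i^{(1)}=-\eta_1^{(1)}.
\end{equation*}
Finally, each wire carries $n$ field elements, and $\log_2p=h/r+O(1)$ as $h\to\infty$. Therefore
\begin{equation*}
\tau_J=nT\lceil\log_2p\rceil=nhT/r+O(1)\le(1+\delta)nh/\chi
\end{equation*}
for all large $h$.\hfill$\square$

\end{document}
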